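# A CONVEX BODY WITH LINEARLY INDEPENDENT NORMALS IN A BANACH SPACE WITHOUT $c_0$, AND THE LIMITS OF EXACT SEPARATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finitely many closed sets without a common point, the separation theorem of Zheng and Ng gives functionals that sum to zero and are normal to the sets up to an error. We show that this error can be unavoidable for every number of bounded convex sets, even in a space with no copy of $c_0$. We construct a separable real Banach space without $c_0$ and a smooth convex body in it whose unit normals, one for each boundary point, are linearly independent. Under an equivalent norm, pairwise nonproportional norm-attaining functionals on this space are linearly independent, and no closed subspace of finite codimension at least two is proximinal. A second construction gives a hereditarily $\ell_2$ Asplund space and a convex body for which no finite sum of nonzero normals vanishes. For either body, the associated location problem with $l$ objectives has no Pareto solutions other than the $l$ individual minimizers.

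## 1. Introduction

Optimality conditions are usually obtained by finding normals to several sets that add up to zero. For nonempty closed subsets $A_1,\dots,A_n$ of a real Banach space $X$, define the nonintersect index

$$\gamma(A_1,\dots,A_n):=\inf\Big\{\sum_{i=1}^{n-1}\|a_i-a_n\|:\ a_i\in A_i\Big\},$$

and let $N_c$ denote the Clarke normal cone. Zheng and Ng [19, Theorem 3.1] proved the following result, which contains a fuzzy extremal principle and the classical convex separation theorem. Refinements appear in [5], [7].

THEOREM A. *Suppose that $\bigcap_iA_i=\varnothing$ and that $a_i\in A_i$ satisfy $\sum_{i<n}\|a_i-a_n\|<\gamma(A_1,\dots,A_n)+\varepsilon$. For each $\lambda>0$ there are $\bar a_i\in A_i$ and $a_i^*\in X^*$ such that*

(i) $\sum_i\|\bar a_i-a_i\|<\lambda$;

(ii) $\max_{i<n}\|a_i^*\|=1$, $\sum_ia_i^*=0$, *and* $\max_i d(a_i^*,N_c(A_i,\bar a_i))<\varepsilon/\lambda$;

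(iii) $\sum_{i<n}\langle a_i^*,\bar a_n-\bar a_i\rangle=\sum_{i<n}\|\bar a_n-\bar a_i\|$.

We ask whether the error in (ii) can be removed if one is willing to give up (i) and (iii). Call the sets *exactly separated* if

$$(1.1)\qquad a_1^*+\dots+a_n^*=0\quad\text{for some }a_i\in A_i\text{ and }a_i^*\in N_c(A_i,a_i),\text{ not all zero.}$$

For sets with empty intersection, (1.1) holds when the infimum defining $\gamma$ is attained [19, Theorem 3.1′]. The same paper shows that it can fail for two unbounded convex sets in the plane.

For bounded convex sets the answer depends on the space. Under the Radon–Nikodým property, the support functionals of each such set contain a dense $G_\delta$ subset of $X^*$ (see [4]), so (1.1) holds for every $n\ge2$. In $c_0$, Edelstein and Thompson [10] found two convex bodies with no common support functional. Further examples, under the name of antiproximinal sets, are in [3], [6]. Failure of (1.1) for many sets is a stronger requirement than failure for two, since (1.1) holds as soon as it holds for some subfamily.

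Linear relations among the normals of a single unit ball have been studied separately. Read [17] solved a problem of Singer by renorming $c_0$ so that no subspace of codimension two is proximinal. Rmoutil [18] showed that the norm-attaining functionals of this space contain no plane. Kadets, López, Martín, and Werner [12] obtained such norms on many spaces containing $c_0$. Martín [15] went further, with a norm on $c_0$ for which any three pairwise nonproportional norm-attaining functionals are linearly independent.

In all the published examples known to us, the space contains $c_0$. There is a reason for this. One excludes a relation among normals by moving all the contact points in a common direction inside the set. If every finite subset of the unit sphere can be moved by plus or minus a common unit vector, almost without leaving the ball, then the space contains $c_0$ [1].

Our main result, Theorem 3.1, excludes relations of every length in a space without $c_0$: *there is a separable space without $c_0$ that contains a smooth convex body whose unit normals form a linearly independent family.* To our knowledge, such a body was not previously known in any space. Our space contains $\ell_1$. Since Fréchet normals are normally used in Asplund spaces, we give a second construction, Theorem 4.1, in a space that has separable dual and is hereditarily $\ell_2$. There we exclude all relations with positive coefficients, which is enough to rule out (1.1) for any number of translates of the body. Section 5 gives consequences for vector optimization.

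These are existence theorems. We do not characterize the spaces in which exact separation always holds. We also do not know whether full linear independence is possible in an Asplund space without $c_0$.

Several ingredients come from earlier work. Building a convex set one new coordinate at a time follows the Poulsen-type constructions of [2]. We pass from a set to a space by the interpolation method of [8], in the way it is used in [16]. The final renorming follows the scheme of [12], [15], [17] and uses a smoothing device from [9]. The main new steps are Lemmas 3.2 and 4.3, which show that common directions for any fixed number of points need not produce $c_0$.

## 2. Preliminaries

All spaces are real, and $\mathbb N=\{1,2,\dots\}$. "Contains $c_0$" means "contains an isomorphic copy of $c_0$," and similarly for $\ell_r$. A space is *hereditarily $\ell_2$* if each of its infinite-dimensional closed subspaces contains $\ell_2$. We write $B_X$ for the closed unit ball of $X$.

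For a closed convex set $A$ and $a\in A$, the Clarke and Fréchet normal cones both equal

$$N(A,a):=\{x^*\in X^*:\langle x^*,x-a\rangle\le0\ \ \forall x\in A\}.$$

Put $S(A):=\bigcup_{a\in A}N(A,a)$. This is the set of functionals that attain their supremum on $A$.

A *convex body* is a bounded closed convex set $C$ with $0\in\operatorname{int}C$. Let $p$ be its Minkowski functional. The nonzero elements of $S(C)$ are exactly the positive multiples of elements of $\partial p(x)$ with $x\ne0$. We say that $C$ has *positively independent normals* if no nonempty finite sum of nonzero elements of $S(C)$ is zero.

We use three standard facts.

- Every infinite-dimensional closed subspace of $c_0$ contains $c_0$, and $c_0$ contains no $\ell_r$ with $1\le r<\infty$ [14].
- (James [11].) If $V$ is isomorphic to $c_0$ and $0<\varepsilon<1$, there are $z_i\in V$ such that, for all finitely supported scalar sequences $(t_i)$,
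$$(2.1)\qquad(1-\varepsilon)\max_i|t_i|\le\Big\|\sum_it_iz_i\Big\|\le\max_i|t_i|.$$
- If $\xi=\sum_{j\le N}c_j\sigma_j$, where the $\sigma_j$ are independent random signs, then $(\mathbb E\xi^2)^{1/2}\le2\mathbb E|\xi|$. If all $|c_j|\le1$, then $\mathbb P(|\xi|>t)\le2e^{-t^2/(2N)}$ for $t>0$. These are the inequalities of Khintchine and Hoeffding; see [13].

LEMMA 2.1. *Let $V$ be an infinite-dimensional closed subspace of a countable $\ell_r$-sum of Banach spaces, where $1\le r<\infty$. Either $V$ contains $\ell_r$, or some coordinate projection is an isomorphism on an infinite-dimensional closed subspace of $V$.*

*Proof.* Suppose that the second alternative fails. Each coordinate projection is then strictly singular on $V$, and so is every finite sum of them. Thus $V$ has unit vectors whose first $j$ coordinates are arbitrarily small, for every $j$. Choosing such vectors successively gives a small perturbation of a normalized disjointly supported sequence, which spans $\ell_r$. □

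Both constructions use the following interpolation space. Let $E$ be a Banach space and let $W\subset2B_E$ be convex and symmetric. Let $\omega$ be the Minkowski functional of $W$ on $\operatorname{span}W$. Given $r\in\{1,2\}$ and numbers $K_j\ge1$, put

$$(2.2)\qquad\begin{aligned}[x]_j&:=\inf\{\omega(w)+K_j\|x-w\|_E:\ w\in\operatorname{span}W\},\\ \|x\|_Y&:=\Big(\sum_{j\ge1}2^{-j}[x]_j^r\Big)^{1/r},\end{aligned}$$

and let $Y:=\{x\in E:\|x\|_Y<\infty\}$.

LEMMA 2.2. *The space $Y$ is isometric to a closed subspace of an $\ell_r$-sum of isomorphic copies of $E$, and $W\subset B_Y\subset2B_E$. Each infinite-dimensional closed subspace of $Y$ either contains $\ell_r$ or has an infinite-dimensional closed subspace on which $\|\cdot\|_Y$ and $\|\cdot\|_E$ are equivalent.*

*Proof.* Each $[\cdot]_j$ is a norm with $\frac12\|x\|_E\le[x]_j\le K_j\|x\|_E$, and $[w]_j\le1$ for $w\in W$. The space $Y$ is the diagonal of the $\ell_r$-sum of the spaces $(E,2^{-j/r}[\cdot]_j)$. Apply Lemma 2.1. □

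## 3. Linearly independent normals

THEOREM 3.1. *There exist an infinite-dimensional separable Banach space $X$ not containing $c_0$ and a convex body $C\subset X$ whose Minkowski functional $p$ has the following properties:*

(i) *$p$ is Gâteaux differentiable at every $x\neq0$.*

(ii) *For any distinct points $x_1,\dots,x_l\in\operatorname{bd}C$, the functionals $p'(x_1),\dots,p'(x_l)$ are linearly independent.*

We first fix $n\in\mathbb N$ and build a space that handles $n$ normals at a time.

Partition $\mathbb N$ into infinite sets $I_1,I_2,\dots$. For a real sequence $x$, put $\|x\|_{(m)}:=\sum_{k\in I_m}|x(k)|$. Let $E$ be the $c_0$-sum of the spaces $\ell_1(I_m)$, so that

$$\|x\|_E=\max_m\|x\|_{(m)}\qquad\text{and}\qquad\lim_m\|x\|_{(m)}=0\quad(x\in E).$$

This is a Banach lattice under the coordinatewise order. Let $e_k$ be the unit vectors, $c_{00}$ their linear span, $P_L$ the projection onto the first $L$ coordinates, and $Q_L:=\mathrm{Id}-P_L$.

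Choose a sequence $(T_k)$ of $n$-tuples of rational vectors in $c_{00}$ such that, for every $m$, every such tuple equals $T_k$ for infinitely many $k\in I_m$. Put $W_0:=\{0\}$. Suppose that $W_{k-1}$ has been defined and that $k\in I_m$. If every entry $x$ of $T_k$ satisfies $x\in W_{k-1}$ and $\|x\|_{(m)}\le1$, put

$$V_k:=\{\pm x\pm e_k:\ x\text{ is an entry of }T_k\},$$

with all four choices of signs. Otherwise put $V_k:=\{\pm e_k\}$. Define

$$W_k:=\operatorname{co}(W_{k-1}\cup V_k),\qquad W:=\bigcup_kW_k.$$

Each $V_k$ has at most $4n$ elements. By induction, $W_k$ is a symmetric polytope in $\operatorname{span}\{e_1,\dots,e_k\}$ with rational vertices, $W_k\subset2B_E$, and $P_{k-1}W_k\subset W_{k-1}$. Hence $P_LW\subset W_L$. Also $e_k\in W$, so $\operatorname{span}W=c_{00}$. The construction has the following property:

$(3.1)\quad$ If $w_1,\dots,w_n\in W$ are rational and $\|w_i\|_{(m)}\le1$ for all $i$, then there are infinitely many $k\in I_m$ with $w_i\pm e_k\in W$ for all $i$.

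Put $M:=4n+1$. The next lemma says that $M$ vectors can have a large common tail only if the triangle inequality is strict for the initial parts of some two of them.

LEMMA 3.2. *For all $w_1,\dots,w_M\in c_{00}$ and $L\in\mathbb N$,*

$$(3.2)\qquad\big\|Q_L\min_a|w_a|\big\|_E\le\sum_{a<b}\big(\omega(w_a)+\omega(w_b)-\omega(P_L(w_a-w_b))\big).$$

*Proof.* Fix numbers $\lambda_a>\omega(w_a)$. We claim that for every $L$ there are decompositions

$$w_a=r_a+d_a+\sum_{b\ne a}s_{ab}\qquad(1\le a\le M)$$

and numbers $t_{ab}=t_{ba}\ge0$ with these properties:

(a) $s_{ab}=s_{ba}\in t_{ab}W$.

(b) $\rho_a:=\lambda_a-\sum_{b\ne a}t_{ab}\ge0$ and $r_a\in\rho_aW_L$.

(c) $P_Ld_a=0$, and for each $k$ at most $4n$ of the numbers $d_1(k),\dots,d_M(k)$ are nonzero.

For large $L$, take $r_a=w_a$ and let everything else be zero. To pass from $L$ to $L-1$, write

$$r_a=r_a'+\sum_{v\in V_L}\mu_a(v)v,$$

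where $\mu_a\ge0$, $\sum_v\mu_a(v)\le\rho_a$, and $r_a'\in(\rho_a-\sum_v\mu_a(v))W_{L-1}$.

Suppose that $\tau:=\min\{\mu_a(v),\mu_b(v)\}>0$ for some $v$ and some $a\ne b$. Subtract $\tau$ from $\mu_a(v)$ and $\mu_b(v)$, add $\tau v$ to $s_{ab}=s_{ba}$, and add $\tau$ to $t_{ab}=t_{ba}$. This reduces the number of positive coefficients $\mu_a(v)$. After finitely many such operations, each $v\in V_L$ has a positive coefficient for at most one index $a$. Thus $\mu_a\ne0$ for at most $4n$ indices.

Now take $r_a'+\sum_v\mu_a(v)P_{L-1}v$ as the new $r_a$, and add $\sum_v\mu_a(v)v(L)e_L$ to $d_a$. Since $P_{L-1}V_L\subset W_{L-1}$, properties (a)–(c) hold for $L-1$. This proves the claim.

Let $k>L$. Because $M>4n$, some index $a$ has $d_a(k)=0$, and $r_a(k)=0$ as well. Therefore $Q_L\min_a|w_a|\le\sum_{a<b}|s_{ab}|$. The left side of (3.2) is thus at most $\sum_{a<b}2t_{ab}$.

On the other hand, (a)–(c) give $\omega(P_L(w_a-s_{ab}))\le\lambda_a-t_{ab}$. Since $s_{ab}=s_{ba}$, we get

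$$2t_{ab}\le\lambda_a+\lambda_b-\omega(P_L(w_a-w_b)).$$

Let $\lambda_a\downarrow\omega(w_a)$. □

Let $Y$ be the space defined by (2.2) with $r=1$ and $K_j=4^j$.

LEMMA 3.3. *The space $Y$ is separable and does not contain $c_0$.*

*Proof.* The projections $P_L$ are contractions for $\omega$ and $\|\cdot\|_E$, and hence for each $[\cdot]_j$. For $x\in Y$ we have $P_Lx\to x$ in $E$. Dominated convergence gives $P_Lx\to x$ in $Y$, so $Y$ is separable.

Let $x_1,\dots,x_M\in Y$ and fix $j$. Write $x_a=w_a+y_a$ with $w_a\in c_{00}$. Then

$$\min_a|x_a|\le\min_a|w_a|+\sum_a|y_a|$$

and

$$[P_L(x_a-x_b)]_j\le\omega(P_L(w_a-w_b))+4^j(\|y_a\|_E+\|y_b\|_E).$$

Apply Lemma 3.2, and let $\omega(w_a)+4^j\|y_a\|_E$ tend to $[x_a]_j$. This gives

$$\big\|Q_L\min_a|x_a|\big\|_E\le\sum_{a<b}\big([x_a]_j+[x_b]_j-[P_L(x_a-x_b)]_j\big)+4^{-j}\sum_a[x_a]_j.$$

Each summand in the first sum is nonnegative for every $j$. By the definition of $\|\cdot\|_Y$, it follows that

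$$(3.3)\quad\big\|Q_L\min_a|x_a|\big\|_E\le2^j\sum_{a<b}\big(\|x_a\|_Y+\|x_b\|_Y-\|P_L(x_a-x_b)\|_Y\big)+2^{-j}\sum_a\|x_a\|_Y.$$

Suppose that $Y$ contains $c_0$. By Lemma 2.2, there are a copy $V$ of $c_0$ in $Y$ and $\delta>0$ such that $\|\cdot\|_E\ge\delta\|\cdot\|_Y$ on $V$. Given $\varepsilon\in(0,1)$, choose $z_i\in V$ satisfying (2.1) for the norm of $Y$. Put

$$u_a:=2z_a-\sum_{b\le M}z_b\qquad(1\le a\le M).$$

Choose $L$ with $\|Q_Lu_a\|_Y\le\varepsilon$ for all $a$. Since $(z_i)$ is weakly null, there is $i>M$ with $\|P_Lz_i\|_E\le\varepsilon$. The vectors $x_a:=u_a+z_i$ satisfy

$$\|x_a\|_Y\le1,\qquad\|P_L(x_a-x_b)\|_Y\ge2-4\varepsilon\quad(a\ne b),\qquad|z_i|\le\min_a|x_a|+\sum_a|u_a|.$$

Thus (3.3) yields

$$\delta(1-\varepsilon)-\varepsilon-2M\varepsilon\le2^{j+1}M^2\varepsilon+2^{-j}M.$$

Let $\varepsilon\to0$ and then $j\to\infty$. We obtain $\delta\le0$, a contradiction. □

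Let $D$ be the closure in $Y$ of $W+\frac18B_Y$. It is the unit ball of an equivalent norm on $Y$, and $D\subset3B_E$.

LEMMA 3.4. *If $f_1,\dots,f_n\in S(D)$, then for all sufficiently large $m$,*

$$\liminf_{k\in I_m,\ k\to\infty}\ \max_{i\le n}|\langle f_i,e_k\rangle|=0.$$

*Proof.* Let $f_i\in N(D,x_i)$. Take any $m$ so large that $\|x_i\|_{(m)}\le\frac12$ for all $i$. Rational vectors are dense in $W$, so we can write $x_i=\lim_l(w_i^l+b_i^l)$ in $Y$, with $w_i^l\in W$ rational and $\|b_i^l\|_Y\le\frac18$. Then $\|b_i^l\|_E\le\frac14$, and hence $\|w_i^l\|_{(m)}\le1$ for large $l$.

By (3.1), there is $k_l\in I_m$ with $k_l>l$ and $w_i^l+b_i^l\pm e_{k_l}\in D$ for all $i$. Therefore

$$|\langle f_i,e_{k_l}\rangle|\le\langle f_i,x_i-w_i^l-b_i^l\rangle\to0.\qquad\square$$

The remaining step is a renorming argument.

PROPOSITION 3.5. *Let $X$ be a separable Banach space, and let $Z$ be a closed subspace of $X^*$ that separates the points of $X$. Let $(v_j)$ be a bounded sequence in $X^*$ whose norm closure contains $B_Z$. Suppose that*

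$$(3.4)\qquad\sum_jt_jv_j\notin\operatorname{span}S(B_X)\qquad\forall\,t\in\ell_1\setminus\{0\}.$$

*Then $X$ contains a convex body satisfying* (i) *and* (ii) *of Theorem 3.1.*

*Proof.* Take a bounded operator $T:\ell_2\to X$ with dense range. The set $B_X+T(B_{\ell_2})$ is closed, because its second summand is weakly compact. It is the unit ball of an equivalent norm $p_0$. The dual norm $\|f\|+\|T^*f\|_2$ is strictly convex, since $T^*$ is injective. Hence $p_0$ is Gâteaux differentiable off the origin. A functional that attains its supremum on a sum of two sets attains it on each of them. Thus $p_0'(x)\in S(B_X)$ for $x\ne0$.

Write $t_+:=\max\{t,0\}$ and define

$$\varphi(x):=\Big(\sum_j2^{-j}\langle v_j,x\rangle_+^{3/2}\Big)^{2/3},\qquad p:=p_0+\varphi,\qquad C:=\{x:p(x)\le1\}.$$

The function $\varphi$ is continuous and sublinear, and it is positive off the origin. Its Gâteaux derivative at $x\neq0$ is

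$$\varphi'(x)=\varphi(x)^{-1/2}\sum_j2^{-j}\langle v_j,x\rangle_+^{1/2}\,v_j.$$

So $C$ is a convex body satisfying (i).

Suppose that $\sum_ic_ip'(x_i)=0$, where the $x_i\in\operatorname{bd}C$ are distinct. No $x_i$ is then a positive multiple of another. Put

$$F(z):=\sum_ic_i\varphi(x_i)^{-1/2}\langle z,x_i\rangle_+^{1/2}\qquad(z\in X^*).$$

We have

$$\sum_j2^{-j}F(v_j)v_j=-\sum_ic_ip_0'(x_i)\in\operatorname{span}S(B_X).$$

By (3.4), $F(v_j)=0$ for every $j$. Continuity and homogeneity give $F=0$ on $Z$.

Fix $i$. Since $Z$ separates points, every linear functional on $\operatorname{span}\{x_1,\dots,x_l\}$ is the restriction of an element of $Z$. Choose $z_0\in Z$ that vanishes at $x_i$ but at no $x_s\notin\mathbb Rx_i$. Choose $z_1\in Z$ with $\langle z_1,x_i\rangle=1$.

Consider $F(z_0+\tau z_1)$ for small $\tau\ge0$. A term whose $x_s$ is a negative multiple of $x_i$ is zero. A term with $x_s\notin\mathbb Rx_i$ is smooth in $\tau$. Hence

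$$0=F(z_0+\tau z_1)-F(z_0)=c_i\varphi(x_i)^{-1/2}\sqrt\tau+O(\tau),$$

and $c_i=0$. □

*Proof of Theorem 3.1.* For each $n$, let $Y_n$ be the space constructed above, renormed so that its unit ball is $D$. Let $X$ be the $\ell_2$-sum of the spaces $Y_n$. By Lemmas 2.1 and 3.3, $X$ is separable and does not contain $c_0$.

Write $x=(x_n)$ for elements of $X$, and let $e_{n,k}\in B_X$ be the vector $e_k$ of $Y_n$. Let $Z$ be the closed span of the coordinate functionals $x\mapsto x_n(k)$. Then $Z$ separates points, and $\lim_k\langle u,e_{n,k}\rangle=0$ for every $u\in Z$ and every $n$. The functionals

$$\langle g_{n,m},x\rangle:=\sum_{k\in I_m}x_n(k)$$

have norm at most $3$. Choose a dense sequence $(u_j)$ in $B_Z$ and put

$$v_j:=u_j+\sum_{n\ge1}\sum_{m\in I_j}2^{-j-n-m}g_{n,m}.$$

Then $\|v_j-u_j\|\le3\cdot2^{-j}$. Every tail of $(u_j)$ is dense in $B_Z$, so the closure of $(v_j)$ contains $B_Z$.

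To check (3.4), let $t\in\ell_1$ and suppose that $h:=\sum_jt_jv_j$ is a linear combination of $f_1,\dots,f_n\in S(B_X)$. By the equality case of the Cauchy–Schwarz inequality, the restriction of each $f_i$ to $Y_n$ is zero or attains its norm. Lemma 3.4 therefore gives

$$\liminf_{k\in I_m}|\langle h,e_{n,k}\rangle|=0\qquad\text{for all large }m.$$

For $m\in I_j$, however, $\lim_{k\in I_m}\langle h,e_{n,k}\rangle=2^{-j-n-m}t_j$. Each $I_j$ is infinite, so $t_j=0$ for every $j$. Proposition 3.5 completes the proof. □

COROLLARY 3.6. *The space $X$ of Theorem 3.1 has an equivalent Gâteaux smooth norm with the following properties:*

(i) *Every family of nonzero, pairwise nonproportional, norm-attaining functionals is linearly independent.*

(ii) *If $H$ is a closed subspace of finite codimension $l\ge1$, then the points having a nearest point in $H$ lie in a union of at most $l$ subspaces of the form $H+\mathbb Rx$. In particular, $H$ is not proximinal if $l\ge2$.*

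*Proof.* Use the norm $p(x)+p(-x)$. Its derivative at $x\neq0$ is $p'(x)-p'(-x)$. By Theorem 3.1, its derivatives at pairwise nonproportional vectors are linearly independent. Every nonzero norm-attaining functional is a multiple of such a derivative, which proves (i).

If $y\notin H$ has a nearest point $h\in H$, then the derivative at $y-h$ belongs to the $l$-dimensional space $H^\perp$. Hence the vectors $y-h$ lie on at most $l$ lines through the origin. □

We return to separation. The next corollary applies to the body of Theorem 3.1, and also to the body constructed in section 4.

COROLLARY 3.7. *Let $C$ be a convex body with positively independent normals in a Banach space $X$. Let $n\ge2$ and $A_i:=b_i+t_iC$, where $b_i\in X$ and $t_i>0$.*

(i) *The sets $A_1,\dots,A_n$ are not exactly separated.*

(ii) *If $\bigcap_iA_i=\varnothing$, then $\gamma(A_1,\dots,A_n)$ is not attained for any equivalent norm on $X$.*

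(iii) *If $\bigcap_iA_i\ne\varnothing$, then $\bigcap_i\operatorname{int}A_i\ne\varnothing$.*

*Proof.* Part (i) holds because $S(A_i)=S(C)$. Part (ii) follows, since attainment of $\gamma$ implies (1.1) by [19, Theorem 3.1′].

For (iii), let $a\in\bigcap_iA_i$ and suppose that the interiors have no common point. Separate the diagonal of $X^n$ from $\prod_i\operatorname{int}A_i$. This gives a nonzero tuple $(a_i^*)$ with $\sum_ia_i^*=0$ and $\sum_i\langle a_i^*,x_i\rangle\le0$ for all $x_i\in A_i$. Equality holds at $(a,\dots,a)$. Hence $a_i^*\in N(A_i,a)$, contrary to (i). □

## 4. The Asplund space case

The unit vectors indexed by $I_m$ span $\ell_1$ in each space $Y_n$ of section 3, and the proof of Lemma 3.3 uses the lattice structure of these blocks. To obtain a separable dual we need a different construction.

THEOREM 4.1. *There exists an infinite-dimensional, hereditarily $\ell_2$ Banach space with separable dual that contains a convex body with positively independent normals. In particular, the space is Asplund and contains neither $c_0$ nor $\ell_1$.*

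Fix $n\in\mathbb N$. Define *words* and *moves* by the following simultaneous induction.

- The empty sequence is a word.
- A move is a tuple $q=(m;w_1,\dots,w_n)$, where $m\in\mathbb N$ and the $w_i$ are words. We call $m$ its *label* and the words $w_i=w_i(q)$ its *parents*.
- If $w$ is a parent of $q$ and no move in $w$ has the label of $q$, then the sequence $wq$ obtained by appending $q$ to $w$ is a word.

There are countably many words and moves. The moves in a word have distinct labels, and the part of a word that precedes a move is a parent of that move.

Let $\mathcal Q_m$ be the set of moves with label $m$. For a set $G$ of moves, put

$$G^{m,i}:=\{q\in\mathcal Q_m:\ w_i(q)\text{ contains a move from }G\}.$$

The family of *tests* is the smallest family of sets of moves that contains every $\mathcal Q_m$ and is closed under pairwise intersections and under the operations $G\mapsto G^{m,i}$. It is countable, and each test lies in some $\mathcal Q_m$.

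Each move belongs to only finitely many tests. To see this, suppose it is true for all the moves in the parents of $q$. Then only finitely many sets $G^{m,i}$, with $G$ a test, contain $q$. Every test containing $q$ is an intersection of some of these sets and the set $\mathcal Q_m$ containing $q$. The assertion follows by induction.

Let $\Gamma$ be the set of nonempty tests and let $E:=c_0(\Gamma)$. We use the convention $x(\varnothing)=0$. Define

$$d(q):=(\mathbf 1_G(q))_{G\in\Gamma},\qquad e(w):=\sum_{q\in w}d(q).$$

All coordinates of these vectors are $0$ or $1$. Put

$$A:=\operatorname{co}\{e(w):w\text{ a word}\},\qquad W:=\operatorname{co}(A\cup-A)\subset B_E.$$

LEMMA 4.2. *For $a_1,\dots,a_n\in A$ and $m\in\mathbb N$, there is $z\in E$ such that $a_i+z\in A$ for all $i$, $z(\mathcal Q_l)=0$ for $l\ne m$, and*

$$z(\mathcal Q_m)=\prod_i(1-a_i(\mathcal Q_m)).$$

*Proof.* Write $a_i=\mathbb E\,e(w_i)$, where the $w_i$ are independent random words taking finitely many values. Let $\Omega$ be the event that none of them contains a move with label $m$. Put $q:=(m;w_1,\dots,w_n)$ and $z:=\mathbb E[\mathbf 1_\Omega\,d(q)]$. Then $a_i+z=\mathbb E\,e(w_i')$, where $w_i'=w_iq$ on $\Omega$ and $w_i'=w_i$ elsewhere. Finally, $z(\mathcal Q_m)=\mathbb P(\Omega)$, and $z(\mathcal Q_l)=0$ for $l\neq m$. □

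LEMMA 4.3. *For every $\lambda>0$ there are $N\in\mathbb N$ and $\theta(\lambda)\in(0,1)$ with the following property. There do not exist $y_1,\dots,y_N\in E$ with $\|y_j\|_E\ge1$ for all $j$ and*

$$(4.1)\qquad x_\sigma:=\sum_j\sigma_jy_j\in\lambda W+\theta(\lambda)B_E\qquad\forall\sigma\in\{-1,1\}^N.$$

*Proof.* Fix an integer $R\ge8\lambda$. Put

$$t:=N^{3/4},\qquad\kappa:=2(n+1)(1+nN)^Re^{-\sqrt N/2},$$

and choose $N$ so large that

$$(4.2)\qquad2\lambda t/N\le\tfrac18,\qquad2\sqrt\kappa\,(\lambda+1)\le\tfrac18.$$

Let $J:=2N(1+nN)^R$ and $\theta=\theta(\lambda):=4^{-J}/8$.

Suppose that such vectors $y_j$ exist. After changing their signs, we can choose tests $G_j$ with $y_j(G_j)\ge1$. Put $f_\sigma(x):=\sum_j\sigma_jx(G_j)$. For uniformly random $\sigma$,

$$(4.3)\qquad\mathbb Ef_\sigma(x_\sigma)=\sum_jy_j(G_j)\ge N.$$

Let $\Lambda$ be the set of labels occurring in $G_1,\dots,G_N$, so that $|\Lambda|\le N$. Put $\mathcal Q:=\bigcup_{m\in\Lambda}\mathcal Q_m$. Define finite families of tests by

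$$\begin{aligned}\mathcal T_0&:=\{G_1,\dots,G_N\}\cup\{\mathcal Q_m:m\in\Lambda\},\\ \mathcal T_{s+1}&:=\mathcal T_s\cup\{G^{m,i}:G\in\mathcal T_s,\ m\in\Lambda,\ i\le n\}.\end{aligned}$$

Then $|\mathcal T_R|\le J$. Write $\Delta_\sigma(q):=f_\sigma(d(q))$, which is zero for $q\notin\mathcal Q$. Define increasing subsets $D_s=D_s(\sigma)$ of $\mathcal Q$ by

$$\begin{aligned}D_1&:=\{q\in\mathcal Q:\ |\Delta_\sigma(q)|>t,\text{ or }|f_\sigma(e(w_i(q)))|>t\text{ for some }i\},\\ D_{s+1}&:=D_s\cup\{q\in\mathcal Q:\text{ some parent of }q\text{ contains a move from }D_s\}.\end{aligned}$$

We establish three properties of these sets.

(a) *If $q,q'\in\mathcal Q$ belong to the same members of $\mathcal T_s$, then $q\in D_s$ if and only if $q'\in D_s$.*

The two moves have the same label $m$. The case $s=1$ follows from $e(w_i(q))(G_j)=\mathbf 1_{G_j^{m,i}}(q)$. For the inductive step, suppose that $q,q'$ belong to the same members of $\mathcal T_{s+1}$ and that $q\in D_{s+1}$. If $q\in D_s$, then $q'\in D_s$. Otherwise some $w_i(q)$ contains a move $v\in D_s$, with label $l\in\Lambda$. The test $(\mathcal Q_l)^{m,i}$ shows that $w_i(q')$ also contains a move $v'$ with label $l$. Labels in a word are distinct, so the tests $G^{m,i}$ with $G\in\mathcal T_s$ show that $v$ and $v'$ belong to the same members of $\mathcal T_s$. Hence $v'\in D_s$ and $q'\in D_{s+1}$.

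(b) *For each fixed $q\in\mathcal Q$, we have $\mathbb P(q\in D_R(\sigma))\le\kappa$.*

Hoeffding's inequality gives $\mathbb P(q\in D_1)\le2(n+1)e^{-\sqrt N/2}$. The parents of a move contain at most $nN$ moves from $\mathcal Q$. Passing from $s$ to $s+1$ therefore multiplies the bound by at most $1+nN$.

(c) *For every word $w$ and every $\sigma$,*

$$\frac1R\sum_{s=1}^R\Big|\sum_{q\in w\setminus D_s}\Delta_\sigma(q)\Big|\le2t+\frac NR.$$

Fix $s$, and list the moves of $w$ that lie in $\mathcal Q$, in order, as $q_1,\dots,q_l$. Let $k\ge0$ be maximal such that $q_1,\dots,q_k\notin D_s$. If $k\ge1$, then $q_k\notin D_1$, and the part of $w$ before $q_k$ is a parent of $q_k$. Hence $|\sum_{i\le k}\Delta_\sigma(q_i)|\le2t$. If $k<l$, then $q_{k+1}\in D_s$, and all later $q_i$ belong to $D_{s+1}$. Consequently

$$\Big|\sum_{q\in w\setminus D_s}\Delta_\sigma(q)\Big|\le2t+\sum_{q\in w\cap(D_{s+1}\setminus D_s)}|\Delta_\sigma(q)|.$$

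Each $G_j$ contains at most one move of $w$, so $\sum_{q\in w}|\Delta_\sigma(q)|\le N$. Summing over $s$ proves (c).

By (4.1), we can write $x_\sigma=u_\sigma+\rho_\sigma$, where $\|\rho_\sigma\|_E\le\theta$ and $u_\sigma=\sum_w\mu_\sigma(w)e(w)$ is a finite sum with $\sum_w|\mu_\sigma(w)|\le\lambda$. Define a signed measure on the moves by

$$\nu_\sigma(\{q\}):=\sum_{w\ni q}\mu_\sigma(w).$$

Its total variation on each $\mathcal Q_m$ is at most $\lambda$, and $u_\sigma(G)=\nu_\sigma(G)$ for every test $G$. For each $s\le R$,

$$f_\sigma(u_\sigma)=\sum_w\mu_\sigma(w)\sum_{q\in w\setminus D_s}\Delta_\sigma(q)+\sum_j\sigma_j\nu_\sigma(G_j\cap D_s).$$

The family $\mathcal T_R$ partitions $\mathcal Q$ into at most $2^J$ cells $\alpha$, which do not depend on $\sigma$. By (a), the sets $G_j$ and $D_1,\dots,D_R$ are unions of cells. Averaging over $s$ and using (c), we obtain

$$(4.4)\qquad f_\sigma(u_\sigma)\le\lambda\Big(2t+\frac NR\Big)+\sum_j\sum_{\alpha\subset G_j\cap D_R(\sigma)}|\nu_\sigma(\alpha)|.$$

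By inclusion and exclusion, each $\mathbf 1_\alpha$ is a signed sum of at most $2^J$ indicators of tests. Hence there is $\ell_\alpha\in E^*$, independent of $\sigma$, with $\|\ell_\alpha\|\le2^J$ and $\ell_\alpha(u_\sigma)=\nu_\sigma(\alpha)$. In particular,

$$\sum_\alpha|\nu_\sigma(\alpha)-\ell_\alpha(x_\sigma)|\le4^J\theta=\tfrac18.$$

The quantity $\ell_\alpha(x_\sigma)$ is linear in $\sigma$. By (b) and the Cauchy–Schwarz and Khintchine inequalities,

$$\mathbb E\sum_{\alpha\subset G_j\cap D_R(\sigma)}|\nu_\sigma(\alpha)|\le\tfrac18+2\sqrt\kappa\;\mathbb E\sum_{\alpha\subset G_j}|\ell_\alpha(x_\sigma)|\le\tfrac18+2\sqrt\kappa\,(\lambda+1)\le\tfrac14.$$

Together with (4.2) and (4.4), this gives $\mathbb Ef_\sigma(u_\sigma)\le N/2$. Since $f_\sigma(\rho_\sigma)\le N\theta\le N/8$, we have contradicted (4.3). □

*Proof of Theorem 4.1.* For each $n$, apply (2.2) to the space $E$ and the set $W$ of this section, with $r=2$ and $K_j:=2^j/\theta(2^j)$. Call the resulting space $Y_n$.

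Suppose that the norms of $Y_n$ and $E$ are equivalent on an infinite-dimensional closed subspace. This subspace contains $c_0$. Hence there are $c>0$ and vectors $y_i$ with $\|y_i\|_E\ge1$, all of whose finite signed sums $x$ have norm less than $c$ in $Y_n$. Choose $j$ with $c\le2^{j/2}$. Then $[x]_j<2^j$, and so $x\in2^jW+\theta(2^j)B_E$. This contradicts Lemma 4.3. By Lemma 2.2, $Y_n$ is hereditarily $\ell_2$.

Let $X$ be the $\ell_2$-sum of the spaces $Y_n$. By Lemma 2.1, $X$ is hereditarily $\ell_2$. It is a closed subspace of a countable $\ell_2$-sum of isomorphic copies of $c_0$, so its dual is separable.

Let $C_n$ be the closure in $Y_n$ of $A+\frac18B_{Y_n}$, and let $g_n$ be its Minkowski functional. For $x=(x_n)\in X$, define

$$g(x):=\Big(\sum_ng_n(x_n)^2\Big)^{1/2},\qquad\langle h,x\rangle:=\frac18\sum_{n,m}2^{-n-m}x_n(\mathcal Q_m).$$

The function $g$ is sublinear, $\frac12\|x\|\le g(x)\le8\|x\|$, and $\|h\|\le\frac14$. Thus $p:=g-h$ is the Minkowski functional of a convex body $C$.

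Suppose that some $n$ nonzero elements of $S(C)$ have sum zero. Then $h$ is a convex combination of $n$ subgradients of $g$, each taken at a nonzero point.

If $f\in\partial g(x)$ and $x\ne0$, then $f|_{Y_n}\in S(C_n)$. Indeed, if $x_n\ne0$, the restriction is normal to $C_n$ at $x_n/g_n(x_n)$. If $x_n=0$, then $g(x+\tau y)-g(x)=O(\tau^2)$ for $y\in Y_n$, and the restriction is zero. Consequently

$$h|_{Y_n}=f_1+\dots+f_n,\qquad f_i\in N(C_n,c_i),\quad c_i\in C_n.$$

Since $c_i\in c_0(\Gamma)$, there is $m$ with $|c_i(\mathcal Q_m)|<\frac14$ for all $i$. Write $c_i=\lim_k(a_i^k+b_i^k)$, with $a_i^k\in A$ and $b_i^k\in\frac18B_{Y_n}$. We have $\|b_i^k\|_E\le\frac14$, so $a_i^k(\mathcal Q_m)\le\frac12$ for large $k$.

Lemma 4.2 gives $z^k\in A-A\subset Y_n$ such that $a_i^k+b_i^k+z^k\in C_n$ for all $i$, $z^k(\mathcal Q_m)\ge2^{-n}$, and $z^k(\mathcal Q_l)=0$ for $l\neq m$. Therefore

$$2^{-2n-m-3}\le\langle h,z^k\rangle=\sum_i\langle f_i,z^k\rangle\le\sum_i\langle f_i,c_i-a_i^k-b_i^k\rangle\to0.$$

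This contradiction shows that $C$ has positively independent normals. □

## 5. Application to multiobjective optimization

Zheng and Ng state their multiplier rules for approximate Pareto solutions, because exact solutions need not exist. For example, let $\Phi:X\to\mathbb R^l$ be Lipschitz and bounded below. For each strictly positive weight vector and each $\varepsilon>0$, [19, Theorem 4.9] provides an $\varepsilon$-Pareto solution at which the multiplier rule holds up to $\varepsilon$. The next result shows that an exact compromise between the objectives can be impossible, even when all of them are convex and coercive.

Recall that, for the usual order of $\mathbb R^l$, a point $\bar x$ is a *weak Pareto solution* if no point improves every objective strictly. It is a *Pareto solution* if no point improves one objective strictly without worsening another.

THEOREM 5.1. *Let $X$ and $C$ be as in Theorem 3.1 or Theorem 4.1, and let $p$ be the Minkowski functional of $C$. Let $b_0,b_1,\dots,b_l\in X$.*

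(i) *For the problem*

$$\mathbb R^l_+-\min\ \big(p(x-b_1),\dots,p(x-b_l)\big),\qquad x\in X,$$

*the set of Pareto solutions and the set of weak Pareto solutions both equal $\{b_1,\dots,b_l\}$.*

(ii) *For any $t_1,\dots,t_l>0$, the problem*

$$\min\ p(x-b_0)\quad\text{subject to}\quad p(x-b_i)\le t_i\quad(1\le i\le l)$$

*has a solution if and only if $b_0$ is feasible.*

*Proof.* Each $b_i$ is the unique minimizer of the $i$th objective, so it is a Pareto solution. If $x\notin\{b_1,\dots,b_l\}$, the sets $b_i+p(x-b_i)C$ all contain $x$. By Corollary 3.7(iii), they have a common interior point, and this point improves every objective strictly. This proves (i).

In (ii), $b_0$ is a solution whenever it is feasible. If $x\ne b_0$ is feasible, apply Corollary 3.7(iii) to $b_0+p(x-b_0)C$ and the sets $b_i+t_iC$. This gives a feasible point with a smaller objective value. □

For the first body, linear independence also restricts every linear multiobjective problem.

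THEOREM 5.2. *Let $X$ and $C$ be as in Theorem 3.1, and let $T:X\to\mathbb R^l$ be bounded, linear, and surjective. Then at most $l$ points of $C$ are mapped to the boundary of $T(C)$. Consequently, for every pointed closed convex cone $K\ne\{0\}$ in $\mathbb R^l$, there are at most $l$ Pareto solutions of*

$$K-\min\ Tx\quad\text{subject to}\quad x\in C,$$

*that is, at most $l$ points $x\in C$ with $T(C)\cap(Tx-K)=\{Tx\}$.*

*Proof.* Let $x\in C$ and $Tx\in\operatorname{bd}T(C)$. Some nonzero $y^*\in\mathbb R^l$ supports the convex set $T(C)$ at $Tx$. Then $T^*y^*$ is a nonzero element of $N(C,x)$. Hence $x\in\operatorname{bd}C$, and $p'(x)$ belongs to the $l$-dimensional range of $T^*$. By Theorem 3.1(ii), there are at most $l$ such points. Since $K\ne\{0\}$, the image of a Pareto solution cannot be an interior point of $T(C)$. □

## REFERENCES

[1] T. A. Abrahamsen, J. Langemets, and V. Lima, *Almost square Banach spaces*, J. Math. Anal. Appl., 434 (2016), pp. 1549–1565.

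[2] S. Argyros, E. Odell, and H. Rosenthal, *On certain convex subsets of $c_0$*, in Lecture Notes in Math. 1332, Springer, Berlin, 1988, pp. 80–111.

[3] J. M. Borwein, M. Jiménez-Sevilla, and J. P. Moreno, *Antiproximinal norms in Banach spaces*, J. Approx. Theory, 114 (2002), pp. 57–69.

[4] R. D. Bourgin, *Geometric Aspects of Convex Sets with the Radon–Nikodým Property*, Lecture Notes in Math. 993, Springer, Berlin, 1983.

[5] H. T. Bui and A. Y. Kruger, *Necessary conditions for non-intersection of collections of sets*, arXiv:1909.08995.

[6] S. Cobzaş, *Antiproximinal sets in Banach spaces*, Acta Univ. Carolin. Math. Phys., 40 (1999), pp. 43–52.

[7] N. D. Cuong and A. Y. Kruger, *Generalized separation of collections of sets*, arXiv:2412.05336.

[8] W. J. Davis, T. Figiel, W. B. Johnson, and A. Pełczyński, *Factoring weakly compact operators*, J. Funct. Anal., 17 (1974), pp. 311–327.

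[9] G. Debs, G. Godefroy, and J. Saint Raymond, *Topological properties of the set of norm-attaining linear functionals*, Canad. J. Math., 47 (1995), pp. 318–329.

[10] M. Edelstein and A. C. Thompson, *Some results on nearest points and support properties of convex sets in $c_0$*, Pacific J. Math., 40 (1972), pp. 553–560.

[11] R. C. James, *Uniformly non-square Banach spaces*, Ann. of Math., 80 (1964), pp. 542–550.

[12] V. Kadets, G. López, M. Martín, and D. Werner, *Equivalent norms with an extremely nonlineable set of norm attaining functionals*, J. Inst. Math. Jussieu, 19 (2020), pp. 259–279.

[13] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, 1991.

[14] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces I*, Springer, Berlin, 1977.

[15] M. Martín, *A Banach space whose set of norm-attaining functionals is algebraically trivial*, J. Funct. Anal., 288 (2025).

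[16] R. D. Neidinger, *Factoring operators through hereditarily-$\ell^p$ spaces*, in Lecture Notes in Math. 1166, Springer, Berlin, 1985, pp. 116–128.

[17] C. J. Read, *Banach spaces with no proximinal subspaces of codimension 2*, Israel J. Math., 223 (2018), pp. 493–504.

[18] M. Rmoutil, *Norm-attaining functionals need not contain 2-dimensional subspaces*, J. Funct. Anal., 272 (2017), pp. 918–928.

[19] X. Y. Zheng and K. F. Ng, *A unified separation theorem for closed sets in a Banach space and optimality conditions for vector optimization*, SIAM J. Optim., 21 (2011), pp. 886–911.
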